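# Exact Approximation Rates for Spline Variational Inference with Posteriors That May Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

Spline Automatic Differentiation Variational Inference (S-ADVI) represents a posterior by mixtures of B-splines and fits them with the importance weighted autoencoder (IWAE) objective. Its original error analysis needs the posterior density to be bounded away from zero. We remove this condition and determine the worst-case variational gap up to constants, jointly in the number of knots $H$, the number of importance samples $T$, the number of latent factors and the tail mass. For a compactly supported $\beta$-Hölder factor and splines of degree $\varrho\ge3$, the gap has order $H^{-\beta}+H^{-3}/T$ with equally spaced knots, in every dimension. Optimizing the knots improves this to $H^{-\beta}+H^{-2(\varrho+1)}/T$ for scalar factors, but not for tensor-product blocks. Free knots also eliminate the truncation error: cubic splines attain the Kullback–Leibler rate $H^{-8}$ for Gaussian mixture, Gamma, Beta and Student posteriors.

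## 1 INTRODUCTION

Variational inference replaces an intractable posterior by a member of a tractable family, so its accuracy depends on what that family can approximate. In S-ADVI, introduced by Shao, Yu and Feng (2024), each of $J$ latent variables follows a shifted and scaled mixture of B-splines of degree $\varrho$ with $H$ interior knots. Their Lemma 4.1 and Theorem 4.2 bound the IWAE gap and the Kullback–Leibler (KL) error by
$$CJ\{H^{-(\varrho+1)}+\epsilon\},$$
where $\epsilon$ is a tail probability. Their Theorem 4.3 has the exponent $2(\varrho+1)$, obtained by an argument for one importance sample. Shao, Gu and Yu (2026) state bounds of the same form for blocks of dependent variables.

The original proofs divide by the posterior density. Their constants therefore deteriorate as the density approaches zero, which happens in the tails, between separated modes and at the edge of the support. There are two real obstacles in such regions. Mixture weights must be nonnegative, whereas the coefficients of a good spline approximant need not be. Also, the KL divergence is infinite if the approximation puts mass where the posterior has none. The existing bounds further leave open the effects of the number of importance samples and of the knot locations.

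This paper makes three contributions.

(i) We find the exact worst-case order of the IWAE gap, and hence of the KL error, for every Hölder exponent and block dimension, with and without a lower bound on the posterior (Theorem 4.2).

(ii) We determine what optimizing the knots can gain, a direction proposed by Shao, Yu and Feng (2024). The KL rate saturates at $H^{-3}$ for quasi-uniform knots of every degree $\varrho\ge3$. For scalar factors, free knots reach $H^{-2(\varrho+1)}$ without positivity and, under a summability condition, without the term $\epsilon$ (Theorem 4.3).

(iii) We transfer the rates to the fitted distribution with explicit dependence on $T$ (Theorem 4.4).

## 2 BACKGROUND

### 2.1 Variational Inference

Write $p(z)=p(z\mid x)$ for the posterior and $q$ for a variational density. The gap of the IWAE objective (Burda et al., 2016) is
$$G_T(q,p)=\log p_\theta(x)-\mathcal L_{\rm IWAE}=-\mathbb E\log\frac1T\sum_{t=1}^T\frac{p(z_t)}{q(z_t)},\qquad z_t\overset{\rm iid}{\sim}q .$$
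We use the same letter for a density and its measure. The gap is infinite if $q\{p=0\}>0$, and Jensen's inequality gives
$$-\log p\{q>0\}\le G_T(q,p)\le G_1(q,p)=D_{KL}(q\|p).\tag{1}$$
Let $q^{(T)}$ be the law of a draw selected from $z_1,\dots,z_T$ with probability proportional to its importance weight. Then $D_{KL}(q^{(T)}\|p)\le G_T(q,p)$ (Domke and Sheldon, 2018, Theorems 1 and 2).

The squared Hellinger distance ${\rm Hel}^2(q,p)=\int(\sqrt q-\sqrt p)^2$ satisfies
$$\tfrac14\|q-p\|_1^2\le{\rm Hel}^2(q,p)\le D_{KL}(q\|p),\qquad 1-\tfrac12{\rm Hel}^2\Big(\prod_jq_j,\prod_jp_j\Big)=\prod_j\Big\{1-\tfrac12{\rm Hel}^2(q_j,p_j)\Big\}.\tag{2}$$

### 2.2 Spline Approximation

Fix a degree $\varrho\ge3$ and put $m=\varrho+1$. Given knots $\upsilon_0<\dots<\upsilon_{H+1}$, let $(t_i)$ be the sequence in which each end knot occurs $m$ times. The B-spline $B_k$ is determined by $t_k,\dots,t_{k+m}$. In dimension $d$ we take tensor products, $k$ is a multi-index, and a *cell* is a product of knot intervals. We use the following standard facts (de Boor, 2001; Schumaker, 2007, Chapters 4 and 12).

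- **(F1)** The $B_k$ are nonnegative, positive in the interior of their supports, and sum to one on the knot box. A univariate B-spline is $C^{\varrho-1}$ at simple knots. If its knots converge to limits that are not all equal, it converges at every point other than those limits.
- **(F2)** With no interior knots, the B-splines are the Bernstein basis polynomials. On any interval with no knot in its interior, a B-spline has nonnegative Bernstein coefficients.
- **(F3)** There are linear functionals with $|\lambda_kf|\le C\sup_{{\rm supp}B_k}|f|$ such that $\Pi f=\sum_k(\lambda_kf)B_k$ reproduces all polynomials of degree at most $\varrho$ in each coordinate.
- **(F4)** (Marsden's identity.) In one dimension let $\xi_i=\varrho^{-1}\sum_{l=1}^{\varrho}t_{i+l}$ and $v_i=\{2\varrho(\varrho-1)\}^{-1}\sum_{l=1}^\varrho(t_{i+l}-\xi_i)^2$. Define these in each coordinate and put $\xi_k=(\xi_{k_1},\dots,\xi_{k_d})$. For $P$ of total degree at most two, $\lambda_kP=P(\xi_k)-\sum_{a=1}^dv_{k_a}\partial_a^2P$.

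Let $\Omega=[0,1]^d$, $\beta>0$ and $\nu=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the maximum of the supremum norms on $\Omega$ of the derivatives of order at most $\nu$ and the $(\beta-\nu)$-Hölder constants of the derivatives of order $\nu$.

## 3 POSTERIOR APPROXIMATION WITH QUASI-UNIFORM AND FREE KNOTS

Let $z$ consist of $J$ blocks of dimension $d$. We consider the densities
$$q=\prod_{j=1}^Jq_j,\qquad q_j=\sum_k\gamma_{jk}\frac{B_{jk}}{\int B_{jk}},\qquad\gamma_{jk}\ge0,\quad\sum_k\gamma_{jk}=1,$$
with $H$ distinct interior knots in each coordinate. The end knots are arbitrary, which accounts for the location and scale parameters.

The *free* family allows all such knots. The *quasi-uniform* family requires that, in each coordinate, the longest knot interval be at most $\kappa$ times the shortest, for a fixed $\kappa\ge1$. The choice $d=\kappa=1$ is S-ADVI with equally spaced knots, and $d\ge2$ gives the block families of Shao, Gu and Yu (2026).

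## 4 PROPERTIES OF S-ADVI

Each result below specifies which of these assumptions it uses.

- **(B1)** $p=\prod_{j=1}^Jp_j$, where each $p_j$ is a density on $\mathbb R^d$ with $\|p_j\|_\beta\le L$ and $p_j(\Omega)\ge1-\epsilon$, for some $0\le\epsilon\le1/2$.
- **(B2)** $p_j\ge1/L$ on $\Omega$ for every $j$.
- **(B3)** $d=1$ and $p=\prod_jp_j$. Each $p_j$ is carried by countably many non-overlapping intervals $[a_n,a_n+\ell_n]$. The norms $L_n=\|\ell_np_j(a_n+\ell_n\,\cdot)\|_\beta$ satisfy $\sum_nL_n^{1/(r+1)}\le S$, where $r=\min(\beta,2m)$.

**Remark.** The problem is invariant under coordinatewise affine maps, so $\Omega$ stands for any box. Taking $J=1$ imposes no factorization. Assumption (B1) places no restriction on the zero set of $p_j$.

Unless stated otherwise, the positive constants $c,C,H_0$ depend only on $\beta,L,d,\varrho,\kappa$. All proofs are in the supplementary material. We begin with bounds on the gap that hold for every $T$ and require no second moment of the importance weights.

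**Lemma 4.1.**

(i) For all densities $p,q$, we have $G_T(q,p)\ge{\rm Hel}^2(q,p)/(2T)$.

(ii) Let $p=\prod_jp_j$, $q=\prod_jq_j$ and $A\ge1$. If $D_{KL}(q\|p)\le K_0$, then
$$G_T(q,p)\le C_{A,K_0}\Big\{\sum_j\int(p_j-Aq_j)_++\frac{D_{KL}(q\|p)}T\Big\}.$$

The next theorem is the main result.

**Theorem 4.2.** Let $\beta>0$, and let $L$ exceed a constant depending on $\beta$ and $d$. Define $a_H$ and $r$ by the table.

| Case | Posteriors | Dimension and family | $a_H$ | $r$ |
|---|---|---|---|---|
| (a) | (B1), (B2) | any $d$, either family | $0$ | $2\min(\beta,\varrho+1)$ |
| (b) | (B1) | $d=1$, free | $H^{-\beta}$ | $\min(\beta,2\varrho+2)$ |
| (c) | (B1) | $d=1$, quasi-uniform; or $d\ge2$, either family | $H^{-\beta}$ | $\min(\beta,3)$ |

Suppose that $H\ge H_0$, and that $T=1$ or $J\le H^r$. Then
$$cJ\Big(\epsilon+a_H+\frac{H^{-r}}T\Big)\le\sup_p\,\inf_q\,G_T(q,p)\le CJ\Big(\epsilon+a_H+\frac{H^{-r}}T\Big).\tag{3}$$
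In particular, the worst-case KL error has order $J(\epsilon+H^{-r})$ for every $J$.

For each $p$, the upper bound is attained by a density $q^*$ that does not depend on $T$. In cases (a) and (c), $q^*$ can be built on any prescribed quasi-uniform knots spanning $\Omega$.

**Remark (comparison with the earlier bounds).** Take cubic splines and $\beta=4$, the smoothness behind the earlier bound $CJ(H^{-4}+\epsilon)$. With positivity, the exact order of the gap is $J(\epsilon+H^{-8}/T)$. Without positivity, the earlier KL bound fails for quasi-uniform knots (Section 6), while case (b) proves it for free knots and $T=1$. Further smoothness then improves the free-knot rate up to $H^{-8}$. The lower bound also shows that, uniformly over these classes, $\epsilon$ cannot be replaced by the $\epsilon^2$ appearing in Theorem 4.3 of both earlier papers.

The term $\epsilon$ is needed because (B1) says nothing about the shape of the tails. For regular tails, free knots remove it.

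**Theorem 4.3.** Assume (B3) and use the free family. For all $J,T$ and all $H\ge H_0(\beta,\varrho,S)$,
$$\inf_qG_T(q,p)\le\inf_qD_{KL}(q\|p)\le C_{\beta,\varrho}\,JS^{r+1}H^{-r},\qquad r=\min(\beta,2\varrho+2).$$
Conversely, if $p_j$ has a continuous nonzero $m$-th derivative on some interval, then $\inf_{q_j}D_{KL}(q_j\|p_j)\ge c(p_j,\varrho)H^{-2(\varrho+1)}$.

We turn to the fitted distribution. Let the posteriors $p^i=p(\cdot\mid x_i)$, $i\le n$, fall under one case of Theorem 4.2, with approximants $q^{*i}$. An encoder $\phi$ assigns a density $q_{\phi(x_i)}$ in the family to each observation.

**Theorem 4.4.** Let $H\ge H_0$.

(i) Suppose that, for some encoder $\widetilde\phi$ and some $0\le\Delta\le1$, every factor of $q_{\widetilde\phi(x_i)}$ lies between $e^{-\Delta}$ and $e^\Delta$ times the corresponding factor of $q^{*i}$. Let $\widehat\phi$ have a summed IWAE objective at least that of $\widetilde\phi$. If $T=1$ or $J(H^{-r}+\Delta^2)\le1$, then
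$$\frac1n\sum_{i=1}^n\Big\{D_{KL}\big(q^{(T)}_{\widehat\phi(x_i)}\|p^i\big)+\frac1T{\rm Hel}^2\big(q_{\widehat\phi(x_i)},p^i\big)\Big\}\le CJ\Big(\epsilon+a_H+\frac{H^{-r}+\Delta^2}T\Big).$$

(ii) In case (a), let $\epsilon=0$ and $J\le H^{r-d}$. Every quasi-uniform $\widehat q$ whose IWAE objective is at least that of $q^*$ satisfies $D_{KL}(\widehat q\|p)\le CJH^{-r}$, uniformly in $T$.

**Remark.** The hypothesis of (i) holds if the encoder reproduces the knots and has error at most $\Delta$ in the logarithms of the weights. For separate maximization at each observation one can take $\Delta=0$.

For $T\ge2$, a small gap alone does not control $D_{KL}(q\|p)$. Let $q$ be uniform on $[0,1]$, and let $p$ be proportional to $\exp(-\theta^{-3/2})$ on a set of measure $\theta$ and to $1$ on the rest of $[0,1]$. As $\theta\to0$, we have $G_2\le2\theta\log2+\theta^{1/2}\to0$ and $D_{KL}(q\|p)\to\infty$. This is why (i) uses the Hellinger distance for the proposal and the KL divergence for its resampled version.

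## 5 RELATED WORKS

The closest results are those of Shao, Yu and Feng (2024) and Shao, Gu and Yu (2026). Strictly positive functions are known to have spline approximants of optimal order with positive coefficients (Shen and Ghosal, 2015; Ghosal and van der Vaart, 2017, Appendix E). The upper bound in case (a) at $T=1$ is therefore essentially known. The main new approximation results are cases (b) and (c) and Theorem 4.3.

De Boor and Daniel (1974) showed that nonnegative B-spline coefficients can limit uniform approximation to the square of the mesh size. Our $H^{-3}$ lower bounds adapt their obstruction. Hu, Kopotun and Yu (1997) study positive and one-sided approximation in $L_p$, where the constraint is on the values of the approximant.

Our free-knot construction combines dyadic stopping rules, in the manner of Birman and Solomyak (1967) and Fefferman and Phong (1978), with graded meshes (Rice, 1969). The derivative estimate in Lemma S.1 is a variant of the higher-order Glaeser inequalities of Ghisi and Gobbino (2013). Ray and Schmidt-Hieber (2017) study classes in which derivatives are assumed to be controlled by the function near its zeros. We make no such assumption.

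For a fixed proposal, the IWAE gap is asymptotically the relative variance of the weights divided by $2T$, under moment conditions (Maddison et al., 2017; Domke and Sheldon, 2018). Chérief-Abdellatif et al. (2025) prove convergence of the fitted proposal to a variance minimizer. These expansions do not cover our approximants, which may miss part of the posterior support and have weights of infinite variance. The integral representation of an expected logarithm used for Lemma 4.1(i) is a known device; see Merhav and Sason (2020).

## 6 RESULTS FOR SPECIFIC POSTERIORS

**Standard families.** Finite Gaussian mixtures and all Gamma, Beta and Student densities satisfy (B3) with $\beta=2m$. To see this, use intervals that halve in length towards each finite endpoint and double towards infinity. The norms $L_n$ then decay at least geometrically. Cubic free-knot splines thus have KL error $O(H^{-8})$, with no tail term and no logarithm. This order is exact except for Beta densities that are polynomials of degree at most three. In particular, it is exact for all five simulation posteriors of Shao, Yu and Feng (2024).

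**Two modes separated by a zero.** A uniform prior on $[0,1]$ and one Bernoulli success with probability $\cos^2\pi z$ give $p(z)=1+\cos2\pi z$. The prior and likelihood are bounded, the posterior is analytic, and $\epsilon=0$. By Section S.4 and Theorem 4.2, its best KL error with quasi-uniform knots has exact order $H^{-3}$ for every $\varrho\ge3$. With free knots the exact order is $H^{-2(\varrho+1)}$. Hence Theorem 4.2 of Shao, Yu and Feng (2024) does not hold if their boundedness assumption is read as an upper bound only.

**Dependent variables.** For $p(z)=6(z_1-z_2)^2$ on $[0,1]^2$, the exact order is $H^{-3}$ even with free knots.

## 7 DISCUSSION

The terms in (3) have different causes. The term $\epsilon+a_H$ is posterior mass that the family may be unable to cover, and additional importance samples do not reduce it. The term $H^{-r}/T$ measures the error in shape. In case (c), raising the degree does not improve its order, but taking $T\ge H^{\beta-3}$ removes the saturation from the gap.

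These results concern the family and the exact objective. They do not bound the cost of finding the knots or the error of a particular encoder architecture. For $T\ge2$ and $J>H^r$, the KL upper bound still applies through (1), but we have not determined the exact order.

# Supplementary Materials

## S.1 PROOF OF LEMMA 4.1

**Part (i).** We may assume that $w=p(z)/q(z)>0$ almost surely for $z\sim q$. Put $v=(w-1)/T>-1$. We use
$$-\log x=\int_0^\infty(e^{-yx}-e^{-y})\frac{dy}y .$$
For fixed $x$ the integrand has constant sign, and its negative part integrates to $\log^+x$. Expectation and integration can therefore be exchanged for any positive variable with finite mean. Since $b^T-1\ge T(b-1)$ for $b\ge0$,
$$G_T=\int_0^\infty e^{-y}\{(\mathbb Ee^{-yv})^T-1\}\frac{dy}y\ge T\int_0^\infty e^{-y}\{\mathbb Ee^{-yv}-1\}\frac{dy}y=-T\,\mathbb E\log(1+v).$$
Now $v-\log(1+v)\ge v^2/\{2\max(1,1+v)\}$ and $\max(1,1+v)\le(1+\sqrt w)^2$. Hence
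$$G_T\ge1-\mathbb Ew+\frac{\mathbb E(\sqrt w-1)^2}{2T}\ge\frac{{\rm Hel}^2(q,p)}{2T},$$
where the last step uses $1-\mathbb Ew=p\{q=0\}$.

**Part (ii).** Put $K_j=D_{KL}(q_j\|p_j)$ and $\eta_j=\int(p_j-Aq_j)_+$, with sums $K$ and $\eta$. By (1) we may assume that $T\ge2$ and $\eta<1$. Let $w_j=p_j/q_j$, $u_j=\min(w_j,A)$ and $u=\prod_ju_j$. Then $\mathbb Eu_j=1-\eta_j$ and
$${\rm Var}\,u_j\le\mathbb E(u_j-1)^2\le(1+\sqrt A)^2\,\mathbb E(\sqrt{w_j}-1)^2\le CK_j .$$
Independence gives $1-\eta\le\mathbb Eu\le1$ and ${\rm Var}\,u\le\prod_j(1+CK_j)-1\le C'K$. The mean $\bar u_n$ of $n$ independent copies thus satisfies
$$\mathbb E(\bar u_n-1)^2\le\eta^2+C'K/n.\tag{4}$$
Also $\mathbb E\log(1/u_j)=K_j+\mathbb E\log^+(w_j/A)\le K_j+\eta_j$. Since $\mathbb E\log^+u\le1$, we obtain $\mathbb E\log^+(1/u)\le K_0+2$.

For $x>0$,
$$-\log x\le1-x+4(x-1)^2+\mathbf 1\{x<1/4\}\log(1/x).$$
Apply this to $\bar u_T$. By concavity, $\log(1/\bar u_T)$ is at most the average of $\log^+(1/u)$ over the $T$ copies. Moreover, $\bar u_T<1/4$ forces the mean of any $T-1$ copies to be below $1/2$. By independence, the last term has expectation at most
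$$\mathbb E\log^+(1/u)\,\Pr(\bar u_{T-1}<1/2)\le4(K_0+2)\,\mathbb E(\bar u_{T-1}-1)^2 .$$
Together with (4), this gives $G_T\le-\mathbb E\log\bar u_T\le C(\eta+K/T)$. ∎

## S.2 APPROXIMATION WITH FREE KNOTS

For nonnegative functions define
$$D(g,f)=\int\{g\log(g/f)-g+f\}.$$
The integrand is nonnegative, equals $f$ where $g=0$, and is at most $(g-f)^2/f$ where $f>0$. If $p$ is a density and $Z=\int g$, then $D(g,p)=ZD_{KL}(g/Z\|p)+Z\log Z-Z+1$. Thus $D(g,p)\le1/8$ implies $1/2\le Z\le2$, and $q=g/Z$ satisfies
$$D_{KL}(q\|p)\le2D(g,p),\qquad\int(p-4q)_+\le\int(p-2g)_+.\tag{5}$$

The first lemma describes a nonnegative function whose maximum dominates its Hölder constant.

**Lemma S.1.** Let $f:[0,1]\to[0,1]$ have maximum $1$, and let $f^{(\nu)}$ have $(\beta-\nu)$-Hölder constant at most $1/2$. Then $[0,1]$ splits into at most $C$ intervals, each with a marked endpoint $a$, on which
$$f(x)\ge c|x-a|^\beta,\qquad|x-a|^i|f^{(i)}(x)|\le Cf(x)\quad(0\le i\le\nu).\tag{6}$$
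In particular, $\int_0^1\log(1/f)\le C$. The constants depend only on $\beta$.

*Proof.* The Taylor polynomial $P_x$ of degree $\nu$ at $x$ satisfies $|f(y)-P_x(y)|\le|y-x|^\beta/2$. Hence $1/2\le\sup_{[0,1]}|P_x|\le3/2$. Equivalence of norms on polynomials gives
$$c_0\le\max_{i\le\nu}|f^{(i)}(x)|\le C\qquad(0\le x\le1).$$
These derivatives therefore have a modulus of continuity depending only on $\beta$. So we can split $[0,1]$ into boundedly many intervals, on each of which $|f^{(j)}|\ge c_0/2$ for one $j\le\nu$.

If $j=0$, then (6) holds with either endpoint marked. If $j\ge1$, Rolle's theorem shows that $f'$ has at most $j-1$ zeros in the interval. Cut at these zeros. On each resulting interval $f$ is monotone, and we mark the endpoint $a$ where it is smallest.

Put $t=|x-a|$. Between $a$ and $x$ we have $0\le f\le f(x)$. The $j$-th difference with step $t/j$ gives $(c_0/2)(t/j)^j\le2^jf(x)$, so $f(x)\ge ct^\beta$. Consequently $|P_x|\le f(x)+t^\beta/2\le Cf(x)$ between $a$ and $x$. Equivalence of norms on that segment gives the second inequality in (6). ∎

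**Lemma S.2.** Let $p\ge0$ on $[0,1]$ with $\|p\|_\beta\le L$, let $N\ge1$ be an integer, and put $r=\min(\beta,2m)$. There is a nonnegative combination $g$ of B-splines, on at most $CN$ distinct knots in $(0,1)$, such that
$$D(g,p)\le CLN^{-r},\qquad\int(p-2g)_+\le CLN^{-\beta}.$$
Here $C$ depends only on $\beta$ and $\varrho$.

*Proof.* By homogeneity take $L=1$. Put $s=\min(\beta,m)$.

*Step 1: local approximation.* Let $f$ be as in Lemma S.1 and let $n\ge1$ be an integer. We construct a piecewise polynomial $g$ with at most $Cn$ pieces, each with nonnegative Bernstein coefficients of degree $\varrho$, such that
$$f\le2g,\qquad D(g,f)\le Cn^{-2s}.\tag{7}$$
It suffices to treat one interval from Lemma S.1, written as $[0,b]$ with marked endpoint $0$. Let $x_i=b(i/n)^{2s+1}$. For $i\ge1$, put $\delta_i=x_{i+1}/x_i-1\le C/i$.

Fix a large constant $i_0$. For $i_0\le i<n$, let $g$ on $[x_i,x_{i+1}]$ be the Taylor polynomial of $f$ at $x_i$ of degree $\min(\nu,\varrho)$. Use the variable $y=(x-x_i)/(x_{i+1}-x_i)$. By (6), the Taylor coefficient of $y^j$ is at most $Cf(x_i)\delta_i^j$ in absolute value for $j\le\nu$. The remainder after order $\nu$ is at most $(\delta_ix_i)^\beta/2\le Cf(x_i)\delta_i^\beta$. Thus
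$$|f-g|\le Cf(x_i)\,i^{-s}.$$
The Bernstein coefficients of $y^j$ lie in $[0,1]$. For $i_0$ large enough, all Bernstein coefficients of $g$ and all values of $f$ on this piece therefore lie in $[\frac34f(x_i),\frac54f(x_i)]$. Hence $f\le2g$, and the piece contributes at most
$$\int_{x_i}^{x_{i+1}}\frac{(g-f)^2}f\le C(x_{i+1}-x_i)\,i^{-2s}\le Cn^{-2s-1}$$
to $D(g,f)$.

On the remaining piece $[0,\tau]$, where $\tau=x_{\min(i_0,n)}\le Cn^{-2s-1}$, take $g=1$. By (6), it contributes at most $\int_0^\tau\log(1/f)\le C\tau\log(e/\tau)\le Cn^{-2s}$. This proves (7).

*Step 2: global approximation.* Choose a power of two $h\in(1/(2N),1/N]$. For a dyadic interval $I\subset[0,1]$ let $M_I=\max_Ip$. Select the maximal dyadic intervals with $|I|\ge h$ and $M_I\ge2|I|^\beta$. Since $p\le1$, the interval $[0,1]$ is not selected. Maximality then gives $M_I\le2^{\beta+1}|I|^\beta$ for every selected $I$.

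Outside the selected intervals $p<2h^\beta$, and we put $g=0$. On a selected $I$, the function $p/M_I$, rescaled to $[0,1]$, satisfies the hypotheses of Lemma S.1. Apply (7) with $n=|I|/h$ and scale back. There are at most $C/h$ pieces in total, and $\int(p-2g)_+\le2h^\beta$. Since $r\le2s$ and $r\le\beta$,
$$D(g,p)\le2h^\beta+C\sum_I|I|^{\beta+1}(h/|I|)^{2s}\le2h^\beta+Ch^r\sum_I|I|\le Ch^r .$$

*Step 3: distinct knots.* Consider a piece $[a,b]$ on which $g\ne0$. By (F2), its Bernstein basis consists of the B-splines with $m$ knots at $a$ and $m$ at $b$. Replace these by $2m$ distinct points of $(a,b)$, half tending to $a$ and half to $b$, and keep the coefficients.

By (F1), the resulting functions are uniformly bounded and converge to $g$ on $(a,b)$. They are supported in $[a,b]$, where $\log p$ is integrable by Lemma S.1. Both error functionals therefore converge by dominated convergence. Since the pieces do not overlap, every B-spline used belongs to the merged knot sequence. ∎

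Additional knots can be placed outside the support of $g$, so any larger number of knots is also admissible.

## S.3 APPROXIMATION WITH QUASI-UNIFORM KNOTS

Fix quasi-uniform knots spanning $\Omega$, and put $h=1/H$ and $r=\min(\beta,3)$. Let $p\ge0$ on $\Omega$ with $\|p\|_\beta\le L$. A single coefficient $\lambda_kp$ can be negative and of order $h^2$, however smooth $p$ is. The next lemma shows that the negative parts are smaller on average.

**Lemma S.3.** $h^d\sum_k(\lambda_kp)_-\le Ch^r$.

*Proof.* There is a function $f\ge0$ with $\|f-p\|_\infty\le Ch^r$ and $\|f\|_3\le\Lambda:=Ch^{r-3}$. For $\beta\ge3$ take $f=p$. Otherwise extend $p$ to $\mathbb R^d$ with comparable Hölder norm (Stein, 1970, Chapter VI). Convolve at scale $h$ with a smooth compactly supported kernel of integral one whose first and second moments vanish, and add $Ch^\beta$.

Apply (F3) and (F4) to the quadratic Taylor polynomial of $f$ at $\xi_k$. This gives
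$$\lambda_kp=f(\xi_k)-\sum_av_{k_a}\partial_a^2f(\xi_k)+O(h^r).$$
Since $f\ge0$ and $0\le v_i\le Ch^2$, there is a constant $A$ such that
$$(\lambda_kp)_-\le Ch^r+\sum_a\{Ah^2\partial_a^2f(\xi_k)-f(\xi_k)\}_+.\tag{8}$$

Fix $a$ and all indices except $k_a$, and regard $f$ as a function of its $a$-th coordinate. Let $F=\{i:f(\xi_i)<Ah^2f''(\xi_i)\}$. For $i\in F$, put $\alpha_i=f''(\xi_i)\in(0,\Lambda]$ and
$$I_i=\{t\in[0,1]:|t-\xi_i|\le\alpha_i/(2\Lambda)\}.$$
Then $|I_i|\ge\alpha_i/(2\Lambda)$, and $\alpha_i/2\le f''\le3\alpha_i/2$ on $I_i$.

These intervals have bounded overlap. Indeed, let $t\in I_i\cap I_l$ and $\alpha=f''(t)$. Then $\alpha_i,\alpha_l\in[2\alpha/3,2\alpha]$, and $f''\ge\alpha/3$ between $\xi_i$ and $\xi_l$. Hence
$$0\le f\Big(\frac{\xi_i+\xi_l}2\Big)\le2Ah^2\alpha-\frac\alpha{24}(\xi_i-\xi_l)^2,$$
so $|\xi_i-\xi_l|\le\sqrt{48A}\,h$. Each $\xi_l$ lies in the support of its own B-spline, so only boundedly many $l$ satisfy this for a given $i$.

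It follows that $\sum_{i\in F}\alpha_i\le2\Lambda\sum_i|I_i|\le C\Lambda$. Each line of indices thus contributes at most $Ch^2\Lambda$ to the sum of the positive parts in (8). There are $O(h^{1-d})$ lines, so $h^d\sum_k(\lambda_kp)_-\le Ch^r+Ch^3\Lambda\le Ch^r$. ∎

**Lemma S.4.** There is a nonnegative combination $g$ of the $B_k$ with $D(g,p)\le Ch^r$ and $\int(p-g)_+\le Ch^\beta$.

*Proof.* For a cell $Q$, let $M_Q=\max_Qp$. Let $Q^*$ be the set of points of $\Omega$ within distance $C_1h$ of $Q$, for a sufficiently large constant $C_1$. On $Q^*$, the function $p$ is within $Ch^\beta$ of a polynomial of degree $\nu$. Equivalence of norms on polynomials gives
$$\max_{Q^*}p\le C(M_Q+h^\beta).\tag{9}$$

Call $Q$ *good* if $M_Q\ge C_2h^\beta$, and *bad* otherwise. Choose $C_2$ so large that, on a good cell, Lemma S.1 applies to $p/M_Q$ along each segment from a maximum point to the boundary of $Q$. If that segment has length $R(\omega)$ in direction $\omega$, polar coordinates give
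$$\int_Q\log(M_Q/p)\le C\int_{\mathbb S^{d-1}}R(\omega)^d\,d\omega\le C|Q|\qquad(Q\text{ good}).\tag{10}$$

We first approximate $p$ from above. Put $E_k=\sup_{{\rm supp}B_k}|p-\Pi p|$, which is at most $Ch^r$ by (F3) and Taylor's theorem. Define
$$g_1=\sum_k\{(\lambda_kp)_++E_k\}B_k,\qquad e_Q=\max_{k:\,Q\subset{\rm supp}B_k}\{(\lambda_kp)_-+2E_k\}.$$
Since the $B_k$ sum to one, $0\le g_1-p\le e_Q$ on $Q$. Lemma S.3, (F3) and (9) give
$$\sum_Qe_Q|Q|\le Ch^r,\qquad e_Q\le C\max_{Q^*}p\le C(M_Q+h^\beta).\tag{11}$$
In particular, $g_1\le CM_Q$ on good cells.

Obtain $g$ from $g_1$ by deleting every term whose support contains a bad cell. Call a cell *affected* if it lies in the support of a deleted B-spline. By (9), $M_Q\le Ch^\beta$ on affected cells. On all other cells $g=g_1\ge p$. This proves $\int(p-g)_+\le Ch^\beta$.

It remains to bound the contribution of each cell to $D(g,p)$.

- On a bad cell $g=0$, and the contribution is $\int_Qp\le Ch^\beta|Q|$.
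- On an affected good cell the integrand is at most $CM_Q\log(CM_Q/p)+M_Q$. By (10), the contribution is at most $CM_Q|Q|\le Ch^\beta|Q|$.
- An unaffected cell is good, and $g\ge p$ on it. The integrand is at most $(g-p)\log(g/p)\le e_Q\log(CM_Q/p)$. By (10), the contribution is at most $Ce_Q|Q|$.

Summing and using (11) completes the proof. ∎

## S.4 PROOF OF THEOREM 4.2

### Upper bounds

Let $p_j'=p_j\mathbf 1_\Omega/p_j(\Omega)$, so that $\|p_j'\|_\beta\le2L$. In each case there is a nonnegative combination $g_j$ of admissible B-splines, supported in $\Omega$, with
$$D(g_j,p_j')\le CH^{-r},\qquad\int(p_j'-2g_j)_+\le Ca_H.$$
In case (b), use Lemma S.2 with $N=\lfloor cH\rfloor$. In case (c), use Lemma S.4.

In case (a), take $g_j=\Pi p_j'$. Since $\lambda_k1=1$, (F3) gives $\lambda_kp_j'\ge1/L-CH^{-\min(\beta,1)}>0$ for $H\ge H_0$. It also gives $|g_j-p_j'|\le CH^{-\min(\beta,m)}$. Hence $2g_j\ge p_j'$ and $D(g_j,p_j')\le L\|g_j-p_j'\|_2^2\le CH^{-r}$.

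Let $q_j^*=g_j/\int g_j$. By (5), for $H\ge H_0$,
$$D_{KL}(q_j^*\|p_j')\le CH^{-r},\qquad\int(p_j'-4q_j^*)_+\le Ca_H.\tag{12}$$
For every $q$ supported in $\Omega^J$,
$$G_T(q,p)=G_T\Big(q,\prod_jp_j'\Big)-\sum_j\log p_j(\Omega)\le G_T\Big(q,\prod_jp_j'\Big)+2J\epsilon.\tag{13}$$
The upper bound for $q^*=\prod_jq_j^*$ follows from additivity of the KL divergence when $T=1$, and from Lemma 4.1(ii) when $J\le H^r$.

### Lower bounds

It suffices to give an example for each term of (3). In each example all $J$ factors are equal.

**The terms $J\epsilon$ and $JH^{-\beta}$.** Let $\psi$ be a smooth density supported in $[1/4,3/4]$. Put $R=2(H+1)$ and $\theta=(2R)^{-\beta}$, and define
$$f_1(z)=(1-\epsilon)\mathbf 1_{[0,1]}(z)+\frac\epsilon R\sum_{i=1}^R\psi(z-i),$$
$$f_2(z)=2(1-\theta)\psi(2z-1)+2\theta\sum_{i=0}^{R-1}\psi(2Rz-i).$$
Use one of these densities for the first coordinate, with the other coordinates independent and uniform on $[0,1]$. For $L$ large enough, the first choice satisfies (B1) and (B2), and the second satisfies (B1).

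Each density has $R$ bumps of equal mass, separated by intervals on which it vanishes. On each cell, $q_j$ is either zero or positive almost everywhere. If the gap is finite, each knot interval of the first coordinate can therefore give mass to at most one bump. At least half the bumps receive no mass. By (1), the gap is at least $J\epsilon/2$ for $f_1$ and at least $J\theta/2$ for $f_2$.

**Reduction for the remaining term.** Suppose that a factor $p_j$ satisfies
$${\rm Hel}^2(q_j,p_j)\ge cH^{-r}\quad\text{for every admissible }q_j.\tag{14}$$
If $T=1$, additivity gives $G_1\ge cJH^{-r}$. If $J\le H^r$, then (2) and Lemma 4.1(i) give
$$G_T\ge\frac{1-\exp(-cJH^{-r}/2)}T\ge\frac{c'JH^{-r}}T .$$
In cases (b) and (c) with $r=\beta$, this term is dominated by $JH^{-\beta}$. So it remains to prove (14) with exponents $2m$ and $2\beta$ under (B2), and with exponent $3$ in case (c).

**The exponents $2m$ and $2\beta$.** Let $f\in C^m(I)$ satisfy $|f^{(m)}|\ge\vartheta$ on an interval $I$, and let $P$ have degree at most $\varrho$. The $m$-th difference of $f-P$ with step $\delta=|I|/(m+1)$ has absolute value at least $\vartheta\delta^m$. Integrating its starting point over an interval of length $\delta$ gives $\int_I|f-P|\ge c\vartheta|I|^{m+1}$. By convexity, any piecewise polynomial $g$ of degree at most $\varrho$ with $n$ pieces on $I$ satisfies
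$$\int_I|f-g|\ge c\vartheta|I|^{m+1}n^{-m}.\tag{15}$$

Take $p_j(z)=1+\frac12N^{-\beta}\cos(2\pi Nz_1)$ on $\Omega$. This satisfies (B1) and (B2) for all integers $N\ge1$. We apply (15) in $z_1$ and integrate over the other coordinates.

For $N=1$ we obtain $\|p_j-q_j\|_1\ge cH^{-m}$. For $N=2(H+2)$, at least $N/2$ periods have no knot in their interior. Each contains an interval of length $c/N$ on which (15) applies with $n=1$ and $\vartheta=cN^{m-\beta}$. Thus $\|p_j-q_j\|_1\ge cH^{-\beta}$. Both instances of (14) now follow from (2).

**The exponent $3$ for $d\ge2$.** Take $p_j(z)=6(z_1-z_2)^2$ on $\Omega$. Let
$$c_*=\inf_g\int_{[0,1]^2}\big(\sqrt{g(x,y)}-\sqrt6\,|x-y|\big)^2dx\,dy,$$
where $g$ ranges over polynomials with nonnegative tensor Bernstein coefficients of degree $\varrho$. A minimizing sequence has bounded integrals and hence bounded coefficients, so the infimum is attained. Every Bernstein basis polynomial is positive at $(1/2,1/2)$. Thus $6(x-y)^2$ is not admissible, and $c_*>0$.

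The knots of the first two coordinates together split $[0,1]$ into at most $2H+5$ intervals $I$. Fix the other coordinates. By (F2), $q_j$ has nonnegative Bernstein coefficients on each square $I\times I$. By scaling, this square contributes at least $c_*|I|^4$. Therefore
$${\rm Hel}^2(q_j,p_j)\ge c_*\sum_I|I|^4\ge c_*(2H+5)^{-3}$$
for every choice of knots.

**The exponent $3$ for $d=1$ and quasi-uniform knots.** Take the factor $f(z)=1+\cos2\pi z$ on $[0,1]$. If (14) fails, there are $H_n\to\infty$ and admissible densities $g_n$ with $H_n^3\,{\rm Hel}^2(g_n,f)\to0$. In particular, $g_n\to f$ in $L_1$.

Let $h_n$ be the length of the longest knot interval. By (15), the number of knots in $[0,1]$ tends to infinity, so quasi-uniformity gives $h_n\to0$. The knot range eventually contains $[1/4,3/4]$, so $h_n\ge1/\{2(H_n+1)\}$.

Put $\widetilde g_n(t)=h_n^{-2}g_n(1/2+h_nt)$, and define $\widetilde f_n$ in the same way. Then
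$$\int\Big(\sqrt{\widetilde g_n}-\sqrt{\widetilde f_n}\Big)^2=h_n^{-3}\,{\rm Hel}^2(g_n,f)\to0 .$$
Since $\widetilde f_n\to2\pi^2t^2$ locally uniformly, $\widetilde g_n\to2\pi^2t^2$ locally in $L_1$.

The rescaled knot intervals have lengths in $[1/\kappa,1]$, and the end knots tend to $\pm\infty$. Index the knots from the first nonnegative one. Each B-spline coefficient is then bounded in $n$, because the coefficients are nonnegative and the local integrals are bounded. Along a diagonal subsequence all knots and coefficients converge. By (F1),
$$2\pi^2t^2=\sum_kc_kB_k(t),\qquad c_k\ge0,$$
where the sum is locally finite and the knots are distinct.

Evaluation at zero forces $c_k=0$ whenever $B_k(0)>0$. Every other $B_k$ vanishes on one side of zero and is $C^2$, since $\varrho\ge3$. The right side thus has second derivative zero at the origin, which is a contradiction. ∎

## S.5 PROOFS OF THEOREMS 4.3 AND 4.4

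*Proof of Theorem 4.3.* Fix $j$ and put $N_n=\lfloor cHL_n^{1/(r+1)}/S\rfloor$. Only finitely many $N_n$ are nonzero, and $\sum_nN_n\le cH$. If $N_n\ge1$, apply Lemma S.2 with $N=N_n$ on the $n$-th interval, after rescaling. Otherwise put $g=0$ there, at a cost of at most $L_n$.

For $c$ small enough, the resulting $g$ uses at most $H$ knots. It satisfies
$$D(g,p_j)\le C\sum_nL_n(N_n+1)^{-r}\le C(S/H)^r\sum_nL_n^{1/(r+1)}\le CS^{r+1}H^{-r}.$$
Normalize by (5), sum over $j$ and use (1). The converse follows from (15) and (2). ∎

*Proof of Theorem 4.4.* (i) The function $\varphi(u)=u\log u-u+1$ is comparable to $(\sqrt u-1)^2\log(e+u)$ on $[0,\infty)$. Also $(\sqrt{bu}-1)^2\le2b(\sqrt u-1)^2+2(\sqrt b-1)^2$. For $|\log b|\le\Delta\le1$, it follows that
$$\varphi(bu)\le C\{\varphi(u)+\Delta^2(1+u)\}.$$
Let $\widetilde q_j$ be a factor of $q_{\widetilde\phi(x_i)}$. Integrating against $p_j'$ with $u=q_j^*/p_j'$ and using (12), we get
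$$D_{KL}(\widetilde q_j\|p_j')\le C(H^{-r}+\Delta^2).$$
Since $e\,\widetilde q_j\ge q_j^*$, (12) also gives $\int(p_j'-4e\,\widetilde q_j)_+\le Ca_H$.

By (13) and Lemma 4.1(ii), or by additivity when $T=1$, the average gap of $\widetilde\phi$ is at most $CJ\{\epsilon+a_H+(H^{-r}+\Delta^2)/T\}$. The average gap of $\widehat\phi$ is no larger. Lemma 4.1(i) and the resampling inequality of Section 2.1 give the claim.

(ii) Theorem 4.2 and Lemma 4.1(i) give ${\rm Hel}^2(\widehat q,p)\le CJH^{-r}\le CH^{-d}$. Put $\chi_j={\rm Hel}^2(\widehat q_j,p_j)$. For $H\ge H_0$, taking logarithms in (2) gives
$$\sum_j\chi_j\le CJH^{-r}\le CH^{-d}\le\tfrac12 .$$
Thus $p_j\{\widehat q_j>0\}\ge1/2$. Since $p_j\le L$, each side of the knot box has length at least $1/(2L)$. Every cell $Q$ therefore has volume at least $cH^{-d}$. Equivalence of norms on polynomials gives
$$\sup_Q\widehat q_j\le\frac C{|Q|}\int_Q\widehat q_j\le\frac C{|Q|}\Big(2\int_Qp_j+2\chi_j\Big)\le C .$$
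The gap is finite, so $\widehat q_j$ is supported in $\Omega$. By (B2), $\widehat q_j\le Cp_j$. Hence
$$D_{KL}(\widehat q_j\|p_j)\le\int_\Omega\frac{(\widehat q_j-p_j)^2}{p_j}\le C\chi_j,$$
and summing over $j$ completes the proof. ∎
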